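# Repulsive Contour Dynamics and the Exact Limits of Interacting Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Interacting contour stochastic gradient Langevin dynamics (ICSGLD) runs $P$ chains that exchange energy levels in order to learn a flat-histogram bias. We determine how much an interaction of this kind can achieve. We prove a limit on the *relaxation rate* of every reversible ensemble coupled through energies. We also prove a local minimax limit on the *accuracy per unit of work* of every scheme that steers Langevin chains, adaptive or not. We then show that one sampler attains both limits with asymptotically sharp constants. It has no adaptation: its chains repel each other through their current histogram, with an exponent $\zeta$. Its spectral gap obeys an explicit variational formula and can exceed that of the *ideally weighted* chain by a factor of up to $\zeta$. With $m$ energy levels and a log density of states of range $R$, a population of $O(mR\log m)$ chains is enough to replace adaptation, and $\Omega(mR)$ chains are necessary.

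## 1 Introduction

Langevin samplers (Welling & Teh, 2011) and other local Markov chains are slow when the target has modes separated by energy barriers. Flat-histogram methods (Wang & Landau, 2001; Deng et al., 2020) remove such barriers by reweighting the target until all energy levels are about equally likely. The required weights depend on the density of states, which is unknown and is usually learned by stochastic approximation.

It is natural to share this task among parallel chains (Bornn et al., 2013; Song et al., 2014). In the ICSGLD algorithm of Deng et al. (2022), each chain reports only the index of its energy level. Their main conclusion is that, for step sizes $k^{-\alpha}$ with $\alpha<1$, a population of $P$ chains estimates the weights with a variance $P^{1-\alpha}$ times smaller than one chain with the same budget. Both estimates in that comparison converge more slowly than the Monte Carlo rate, however. Moreover, once the weights are frozen, the chains no longer interact and each behaves like the ideally weighted chain. So the underlying question remains: *what is the most that chains can gain by exchanging energies, and which interaction gains it?*

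Our answer starts from a device of Deng et al. (2022). To avoid numerical underflow, they estimate the power $\theta_\infty^{1/\zeta}$ of the density of states $\theta_\infty$. For large $\zeta$ the entries of this vector are comparable. A moderate population can therefore carry it as its own histogram, and nothing needs to be learned. We call the resulting reversible Markov process *repulsive contour dynamics* (RCD). The contributions are as follows.

- **Two limits.** No reversible energy-coupled ensemble relaxes faster than an explicit constant $\lambda_\infty$, whatever its size (Theorem 1). No steering of Langevin chains has a smaller local minimax error than independent, ideally weighted chains with the same occupation measure and budget (Theorem 2).
- **One sampler attains both.** We find the spectral gap of RCD up to a factor $1\pm o(1)$, and show that its exact estimators match the ideal variance for every observable at once (Theorem 3 and Corollary 1). Nothing is assumed about mixing within energy levels or under incorrect weights.
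- **The number of chains.** Up to a logarithm, $mR$ chains are necessary and sufficient to dispense with adaptation (Theorem 4).

All results concern continuous time and exact energies. Mini-batch and discretization errors are not treated.

## 2 Preliminaries

### 2.1 Contours and local samplers

Let $\pi\propto e^{-U/\tau}$ be the target on $\mathcal X$, and let $J(x)\in\{1,\dots,m\}$, with $m\ge2$, be the index of the energy level of $x$. Put

$$\theta_\infty(i)=\pi(J=i)>0,\qquad \nu_i=\pi(\,\cdot\mid J=i),\qquad R=\max_{i,j}\log\frac{\theta_\infty(i)}{\theta_\infty(j)}.$$

For $\zeta\ge1$, define the probability vector $\theta_\star$ of Deng et al. (2022) and the associated flattened measure:

$$\theta_\star(i)\propto\theta_\infty(i)^{1/\zeta},\qquad \varpi=\sum_i\theta_\star(i)\,\nu_i .$$

The masses of any two levels under $\varpi$ differ by a factor of at most $e^{R/\zeta}$.

We consider two local samplers for a measure $\mu$, described by their Dirichlet forms.

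**(M) Metropolis.** The space $\mathcal X$ is Polish, and proposals from a fixed kernel $Q$ arrive at rate one. Test functions are bounded and measurable, and

$$\mathcal E_\mu(f)=\frac12\iint (f(x)-f(y))^2\,\big[\mu(dx)Q(x,dy)\wedge\mu(dy)Q(y,dx)\big].$$

**(L) Langevin.** Positions lie in a torus $\mathbb T^d$, the energy $U$ is smooth, and $\mathcal E_\mu(f)=\tau\int|\nabla f|^2d\mu$. To keep drifts smooth, we use smooth windows $\phi_i\ge0$ that sum to one. A state is then a position $x$ together with an index $J$, which under $\pi$ equals $i$ with conditional probability $\phi_i(U(x))$. Test functions are smooth functions of the position alone.

Both forms are defined for all finite measures. For $c>0$ and for a random measure $\boldsymbol\mu$, they satisfy

$$\mathcal E_{c\mu}=c\,\mathcal E_\mu,\qquad \mu\le\mu'\Rightarrow\mathcal E_\mu\le\mathcal E_{\mu'},\qquad \mathbb E\,\mathcal E_{\boldsymbol\mu}\le\mathcal E_{\mathbb E\boldsymbol\mu}.\tag{1}$$

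In case (M), the last property holds because the mean of a minimum is at most the minimum of the means.

### 2.2 The ideally weighted chain

The local sampler for $\varpi$ is the *ideal chain*. Running it requires $\theta_\infty$. For a probability measure $\mu$ and $\zeta\in[1,\infty]$, define

$$\lambda_\zeta(\mu)=\inf_f\frac{\mathcal E_\mu(f)}{\mathbb E_\mu\mathrm{Var}_\mu(f\mid J)+\zeta^{-1}\mathrm{Var}_\mu\mathbb E_\mu(f\mid J)},\qquad \sigma^2_\mu(f)=2\sup_h\frac{\mathrm{Cov}_\pi(f,h)^2}{\mathcal E_\mu(h)}.\tag{2}$$

Here the extrema range over test functions, and ratios $0/0$ are omitted. The constant $\lambda_1$ is the usual spectral gap. The constant $\lambda_\infty$ disregards fluctuations of the level itself. Directly from the definition,

$$\lambda_1\le\lambda_\zeta\le\min\{\lambda_\infty,\zeta\lambda_1\},\qquad \frac1{\lambda_\zeta}\le\frac1{\lambda_\infty}+\frac1{\zeta\lambda_1}.\tag{3}$$

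The quantity $\sigma_\mu^2(f)$ is the asymptotic variance of the self-normalized importance sampling estimator of $\pi(f)$ along one chain that targets $\mu$.

### 2.3 Energy-coupled ensembles

An *energy-coupled ensemble* consists of $P$ chains and an optional auxiliary variable $z$, with a joint law

$$\Pi\ \propto\ G\big(J(x^{(1)}),\dots,J(x^{(P)}),z\big)\,dz\prod_{p=1}^P\pi(dx^{(p)}),\tag{4}$$

where $G\ge0$ is arbitrary. Chain $p$ runs the local sampler for its conditional law $\mu_p$ given all other variables. Any additional reversible moves that change $z$ or permute the chains are allowed, at any rate.

We also allow $G$ to depend on the exact energies. In that case $J$ is replaced by $U$ in (2), and we write $\lambda^U_\infty$. This class contains multicanonical sampling, simulated tempering, umbrella sampling, and reversible replica exchange (Geyer, 1991) with any ladder.

We measure speed on symmetric test functions $F$ of the $P$ states, such as population averages:

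$$\mathcal D(F)=\sum_p\mathbb E\,\mathcal E_{\mu_p}\big(F(\,\cdot\,,x^{(-p)})\big),\qquad \mathrm{Gap}=\inf_F\frac{\mathcal D(F)}{\mathrm{Var}_\Pi F}.\tag{5}$$

The additional moves do not change $F$, so they do not contribute to $\mathcal D$. If $G$ is symmetric and $z$ is absent, $\mathrm{Gap}$ is exactly the spectral gap of the unlabeled population. In general it is an upper bound on the spectral gap of the ensemble. The *occupation measure* is the average of the laws of the $P$ chains. For independent ideal chains, $\mathrm{Gap}=\lambda_1(\varpi)$.

## 3 Repulsive contour dynamics

### 3.1 Interactions without adaptation

Let $n_i$ be the number of chains currently in level $i$. RCD is the ensemble with law

$$\Pi\ \propto\ \prod_{i=1}^m(n_i!)^{1-\zeta}\prod_{p=1}^P\pi(dx^{(p)}).\tag{6}$$

If the other chains have histogram $\eta$, then a chain sees the density $\pi(x)/(\eta_{J(x)}+1)^{\zeta-1}$. Crowded levels are penalized, as in ICSGLD, but the penalty depends only on the present.

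> **Algorithm 1: RCD with Metropolis moves.** Each chain has an independent clock of rate one. When the clock of a chain at $x$ rings:
>
> 1. **(Proposal)** Draw $y\sim Q(x,\cdot)$ and report $i=J(x)$ and $j=J(y)$.
> 2. **(Repulsion)** Set $A=1$ if $i=j$, and $A=\big(n_i/(n_j+1)\big)^{\zeta-1}$ otherwise.
> 3. **(Update)** Move to $y$ with probability $\min\Big\{1,\,A\,\dfrac{\pi(y)Q(y,x)}{\pi(x)Q(x,y)}\Big\}$ and update the counts.

A proposal depends only on the chain's own state, so energies can be evaluated in parallel. Only indices and counts are communicated.

In case (L), RCD is the Langevin diffusion for the position marginal of (6). Like ICSGLD, it acts through a gradient multiplier:

$$dx^{(p)}=-\Big[1-\tau\,\partial_p\log G\big(U(x^{(1)}),\dots,U(x^{(P)})\big)\Big]\nabla U(x^{(p)})\,dt+\sqrt{2\tau}\,dw^{(p)}.$$

Here $G$ is the mean of $\prod_i(n_i!)^{1-\zeta}$ when the indices are drawn independently from the windows. It is smooth and positive.

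Expectations under $\pi$ are estimated by

$$\widehat f_T=\frac{\int_0^T\sum_pW_p\,f(x^{(p)})\,dt}{\int_0^T\sum_pW_p\,dt},\qquad W_p=n_{J(x^{(p)})}^{\,\zeta-1}.\tag{7}$$

In case (L), $f$ is a function of the position and $W_p$ is replaced by its conditional mean given all positions. The weights are exact for every $P$ and $\zeta$. In particular, $\theta_\infty(i)\propto\mathbb E\,n_i^\zeta$.

### 3.2 Related works

The closest work concerns infinitely many chains. The formal mean-field limit of RCD is a binned form of the adaptive biasing potential flow of Lelièvre et al. (2025), which is itself related to well-tempered metadynamics (Barducci et al., 2008). Blassel et al. (2026) prove exponential convergence of that flow, and show that the repulsion multiplies the marginal relaxation constant by our $\zeta$. They assume log-Sobolev inequalities on all level sets. This assumption fails when low-energy contours are disconnected, as they are for multi-modal targets. We treat a finite population without it, and identify the exact constant.

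For general mean-field systems, Wang (2024), Bauerschmidt et al. (2025) and Monmarché (2026) study functional inequalities that are uniform in the number of particles. Wang's theorem for convex interactions needs a uniform Poincaré inequality for all conditional laws. In our setting, a conditional law can mix exponentially slowly even though the ideal chain is fast.

Convergence and central limit theorems for adaptive flat-histogram methods are given by Song et al. (2014), Fort et al. (2015) and Deng et al. (2022). They analyze particular update rules and do not bound what other interactions could achieve.

Several ideas in our proofs are borrowed. Rewriting a Dirichlet form by removing one particle is the method of Hermon & Salez (2019) for zero-range processes, and we combine it with the comparison of Holley & Stroock (1987). The gap bound for zero-range processes with increasing rates appears in Boudou et al. (2006). Our use of a Lyapunov function follows Bakry et al. (2008). The law of the histogram under (6) is the Conway–Maxwell-multinomial distribution (Kadane & Wang, 2018). Theorem 2 applies to interacting samplers an argument that is classical in inference for diffusions (Kutoyants, 2004).

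## 4 Convergence properties

We first state the two limits, then show that RCD attains them, and finally bound the population size from below. All proofs are in the supplementary material.

### 4.1 A limit on the relaxation rate

An interaction through energies can suppress fluctuations of the histogram. It cannot suppress fluctuations within the levels.

**Theorem 1 (Speed limit).** *Every energy-coupled ensemble with occupation measure $\mu$ satisfies $\mathrm{Gap}\le\lambda_\infty(\mu)$. If it is coupled through exact energies, then $\mathrm{Gap}\le\lambda^U_\infty(\mu)$.*

### 4.2 A limit on the accuracy

The second limit requires neither reversibility nor stationarity. A *steering scheme* runs the diffusions

$$dx^{(p)}=b^{(p)}_t\,dt+\tau\nabla h(x^{(p)})\,dt+\sqrt{2\tau}\,dw^{(p)},\qquad p\le P,\quad t\le T,$$

on $\mathbb T^d$, with independent Brownian motions. The drifts $b^{(p)}$ are arbitrary bounded, progressively measurable functionals of all the paths and of independent auxiliary randomness. The scheme then computes an estimate $\widehat f$ from these data.

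The smooth function $h$ perturbs the reference measure, so that the target becomes $\pi_h\propto e^h\pi$. The steering rule, the initial law and the estimator do not depend on $h$. This models histogram methods, which learn about the reference measure only by watching where the chains go. Continuous-time ICSGLD is a steering scheme, and so is non-reversible replica exchange (Syed et al., 2022).

**Theorem 2 (Variance limit).** *Let $f$ be bounded and measurable. Consider any sequence of steering schemes with budget $N=PT\to\infty$. Suppose that for $h=0$ the measures $N^{-1}\sum_p\int_0^T\delta_{x_t^{(p)}}dt$ converge weakly in probability to a deterministic $\mu$. Then*

$$\sup_h\ \lim_{c\to\infty}\ \liminf_{N\to\infty}\ \sup_{|s|\le c/\sqrt N}\ N\,\mathbb E_{sh}\big(\widehat f-\pi_{sh}(f)\big)^2\ \ge\ \sigma_\mu^2(f).$$

The right side does not depend on $P$. Thus the factor $P^{1-\alpha}$ of Deng et al. (2022) has no counterpart for efficient estimators. Methods that rely on the exact form of $\nabla\log\pi$, such as score-based control variates, can do better at $h=0$, but they are not valid under an unknown $h$.

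### 4.3 Repulsive chains attain both limits

**Theorem 3 (Main theorem).** *Consider case (M) or (L). Let $\zeta\ge1$ and $0<\delta\le1/20$, and suppose that*

$$P\,\min_i\theta_\star(i)\ \ge\ 10^4\,\delta^{-4}\,\zeta\,(1+\log m).\tag{8}$$

*Then RCD has the following properties.*

*(a) Its occupation measure lies between $(1-2\delta/\zeta)\varpi$ and $(1+2\delta/\zeta)\varpi$.*

*(b) Its spectral gap satisfies*

$$(1-10\delta)\,\lambda_\zeta(\varpi)\ \le\ \mathrm{Gap}\ \le\ (1+10\delta)\,\lambda_\zeta(\varpi).$$

*(c) If $\lambda_1(\varpi)>0$, then for every bounded measurable $f$ the stationary process satisfies*

$$\sqrt{PT}\,\big(\widehat f_T-\pi(f)\big)\Rightarrow\mathcal N(0,v_f)\quad\text{as }T\to\infty,\qquad v_f\le e^{5\delta}\sigma^2_\varpi(f).$$

Condition (8) involves neither the dimension nor the mixing time of any chain. Its constants are not optimized. By (3), the gap is of order $\min\{\zeta\lambda_1,\lambda_\infty\}$. Since $\zeta$ may grow in proportion to $P$, the relaxation rate grows linearly with the population until it meets the speed limit.

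The difficulty in the proof is that an unbalanced histogram can trap most of the chains. However, the *most crowded* level is never more trapped than it is in the ideal chain. The difference between the largest and smallest relative occupancies therefore has a restoring drift, whatever the landscape. Once the histogram is balanced, it behaves like a zero-range process whose restoring force is $\zeta$ times that of independent chains.

To aim at another energy profile $q$, run RCD with $\pi$ replaced by the measure proportional to $q_J^\zeta\,\pi$. Then $\theta_\star(i)\propto q_i\theta_\infty(i)^{1/\zeta}$, and the density of states is still not needed.

**Corollary 1 (Optimality).** *(i) Let $\mu=\sum_iq_i\nu_i$ for a positive probability vector $q$, with $0<\lambda_1(\mu)\le\lambda_\infty(\mu)<\infty$. Suppose that $\zeta\ge\delta^{-1}\big(R+\lambda_\infty(\mu)/\lambda_1(\mu)\big)$ and that (8) holds. Then RCD with profile $q$ has an occupation measure within a factor $e^{\pm4\delta}$ of $\mu$, and*

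$$\mathrm{Gap}\ge(1-11\delta)\,\lambda_\infty(\mu).$$

*(ii) In case (L), let $\mu\propto w(U)\pi$ with $w$ smooth and positive, and let $c<\lambda_\infty^U(\mu)$. For suitable windows and parameters, RCD applied to $\mu$ has $\mathrm{Gap}\ge c$ and an occupation measure arbitrarily close to $\mu$.*

So the bound of Theorem 1 is sharp on each such landscape, and RCD matches the best reversible energy-coupled ensemble with a given occupation measure.

### 4.4 How many chains replace adaptation

Let $R\ge1$, and take $\zeta=10R$ and $\delta=1/40$ in Theorem 3. Then $O(mR\log m)$ chains keep $\mathbb En_i\le2P/m$ and achieve at least half the gap of the exactly flat chain. One rule does this for all targets of range at most $R$. No rule can do so with substantially fewer chains.

**Theorem 4 (Population size).** *For every $m\ge2$ and $R>0$, there are a finite space, a proposal $Q$, and a family of targets of range at most $R$ whose exactly flat Metropolis chains have gap $1$, with the following property. If an ensemble (4) uses the same $G$ for all these targets and always satisfies $\mathbb En_i\le2P/m$, then for one of them*

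$$\mathrm{Gap}\le\frac{48P}{mR}+\frac8R .$$

For $R\ge32$, a gap of $1/2$ therefore requires $P\ge mR/192$.

## 5 An example: mean-field spin systems

Let $\mathcal X=\{0,1\}^d$, and let the levels be the values $0,\dots,d$ of the Hamming weight $|x|$. Suppose that $U$ depends only on $|x|$ and that $R=O(d)$. This includes the cubic ferromagnet at its first-order transition. The proposal flips one uniformly chosen coordinate. For the exactly flat measure $\mu$,

$$\mathcal E_\mu(f)=\sum_{k=0}^{d-1}\frac{\min\{k+1,d-k\}}{d(d+1)}\,\mathbb E_k\big(f(x)-f(y)\big)^2,$$

where $\mathbb E_k$ averages over the edges between levels $k$ and $k+1$.

The test function $|x|$ gives $\lambda_1(\mu)\le6/d^2$. Any number of independent chains with perfectly learned weights thus has relaxation time $\Omega(d^2)$.

For $1\le k\le d/2$, the walk on level $k$ that deletes a random element and then inserts one has gap $d/(k(d-k+1))\ge1/k$ (Diaconis & Shahshahani, 1987). Hence $\mathbb E_{k-1}(f(x)-f(y))^2\ge k^{-1}\mathrm{Var}_{\nu_k}f$. Treating the upper levels symmetrically gives

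$$\mathbb E_\mu\mathrm{Var}(f\mid J)\le d\,\mathcal E_\mu(f).$$

Next, consider the birth–death chain with rate $(k+1)(d-k)$ in both directions between $k$ and $k+1$. It has the increasing eigenfunction $k-d/2$, so its gap is $2$. Jensen's inequality and $\min\{k+1,d-k\}\ge(k+1)(d-k)/d$ give

$$\mathrm{Var}_\mu\mathbb E(f\mid J)\le\tfrac12d^2\,\mathcal E_\mu(f).$$

Therefore $1/\lambda_\zeta(\mu)\le d+d^2/(2\zeta)$. Take $\zeta=\max\{R,d\}$, so that $\lambda_\zeta(\varpi)\ge e^{-1}\lambda_\zeta(\mu)$. By Theorem 3, RCD with $O(d^2\log d)$ chains has relaxation time $O(d)$, the same order as for $d$ independent spins.

## 6 Conclusion

Exchanging energies can replace knowledge of the density of states at asymptotically no cost in variance. It can also raise the relaxation rate from $\lambda_1$ to $\lambda_\infty$. Within the classes of Theorems 1 and 2 it can do no more, and RCD achieves both.

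The gain in relaxation is a gain in parallel time, not in total work. From a worst-case start we obtain only the polynomial burn-in bound of Remark 2. Sharp burn-in bounds, speed limits for non-reversible ensembles, and a mini-batch version remain open.

---

# Supplementary material

Section A collects the tools and rewrites the Dirichlet form of RCD. Section B analyzes an auxiliary chain on histograms. Section C proves Theorem 3 and Corollary 1. Section D proves Theorems 1, 2 and 4.

## A Preliminaries

### A.1 Standard tools

**Lyapunov inequality.** Let $\mathcal A$ generate a finite reversible chain with Dirichlet form $\mathcal H$, and let $V>0$. Then for every $g$,

$$\mathbb E\big[g^2\,(-\mathcal AV/V)\big]\le\mathcal H(g).\tag{9}$$

This follows by summing $(V'-V)(g'^2/V'-g^2/V)\le(g'-g)^2$ over the edges of the chain.

**Efron–Stein inequality.** Under a product measure, $\mathrm{Var}F\le\sum_p\mathbb E\,\mathrm{Var}(F\mid x^{(-p)})$.

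**Central limit theorem** (Kipnis & Varadhan, 1986). Consider a stationary reversible process with Dirichlet form $\mathcal D$ and a positive gap. If $\Phi$ is bounded with mean zero, then $T^{-1/2}\int_0^T\Phi\,dt$ converges to a centered normal law with variance $2\sup_F(\mathbb E\,\Phi F)^2/\mathcal D(F)$.

**Van Trees inequality** (Gill & Levit, 1995). Consider a likelihood that is smooth in $s$, with a mean-zero score and Fisher information $I(s)$. Let $\vartheta$ be a $C^1$ prior density on a compact interval, vanishing at its ends. For $\psi\in C^1$ and every estimator $\widehat\psi$,

$$\int\mathbb E_s\big(\widehat\psi-\psi(s)\big)^2\vartheta(s)\,ds\ \ge\ \frac{\big(\int\psi'\vartheta\big)^2}{\int I\vartheta+\int\vartheta'^2/\vartheta}.$$

### A.2 Removing one chain

Write $\theta_i=\theta_\star(i)$, $a_i=P\theta_i$ and $a=\min_ia_i$. Let $\Omega_k$ be the set of histograms of $k$ chains, and let $e_i$ be the $i$-th unit vector. For $n\in\Omega_P$ put

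$$r_i=\frac{n_i}{a_i},\qquad r_+=\max_ir_i,\qquad r_-=\min_ir_i,\qquad \Delta=\zeta(r_+-r_-).$$

Since $\sum_i\theta_ir_i=1$, we have $r_-\le1\le r_+$.

Given their indices, the chains are independent under (6), with laws $\nu_i$. Since $\theta_\infty(i)\propto a_i^\zeta$, the histogram has law

$$M(n)=C\prod_i\big(a_i^{n_i}/n_i!\big)^\zeta .$$

Extend $M$ to $\Omega_{P-1}$ by the same formula, with the same constant $C$. Then $M(n-e_i)=M(n)\,r_i^\zeta$, so for every function $g$,

$$\mathbb E\big[r_i^\zeta g(n)\big]=\sum_{\eta\in\Omega_{P-1}}M(\eta)\,g(\eta+e_i).\tag{10}$$

In particular $\bar M:=\sum_\eta M(\eta)=\mathbb E\sum_i\theta_ir_i^\zeta\ge1$ by Jensen's inequality.

For $\eta\in\Omega_{P-1}$ define

$$\nu^\eta=\bigotimes_i\nu_i^{\otimes\eta_i},\qquad \varpi_\eta=\sum_i\theta_i\Big(\frac{\eta_i+1}{a_i}\Big)^{1-\zeta}\nu_i,\qquad \rho(\eta)=\max_i\frac{\eta_i+1}{a_i}.$$

The probability that chain 1 is in level $i$ while the others have histogram $\eta$ is

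$$M(\eta+e_i)\,\frac{\eta_i+1}{P}=M(\eta)\,\varpi_\eta(J=i).$$

Hence, for every bounded $\Psi(x,y)$ that is symmetric in the $P-1$ coordinates of $y$,

$$\mathbb E\,\Psi\big(x^{(1)},x^{(-1)}\big)=\sum_\eta M(\eta)\iint\Psi(x,y)\,\varpi_\eta(dx)\,\nu^\eta(dy).\tag{11}$$

We have $\varpi_\eta\ge\rho(\eta)^{1-\zeta}\varpi$. For symmetric $F$, property (1) therefore gives

$$\mathcal D(F)=P\sum_\eta M(\eta)\int\mathcal E_{\varpi_\eta}\big(F(\cdot,y)\big)\nu^\eta(dy)\ \ge\ P\sum_\eta M(\eta)\rho(\eta)^{1-\zeta}\int\mathcal E_\varpi\big(F(\cdot,y)\big)\nu^\eta(dy).\tag{12}$$

## B Stability of the histogram

By decreasing $\delta$, we may assume equality in (8). Set

$$\varepsilon=\frac{\delta^2}{100},\qquad K=\frac{1+\log m}{\varepsilon},\qquad u=\frac\zeta a .$$

Then $Ku=\varepsilon$, $K\ge1/\varepsilon$ and $u\le\varepsilon^2$. Let $B=\{\Delta>\delta\}$ be the set of unbalanced histograms.

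For functions $g$ on $\Omega_P$ define

$$\mathcal H(g)=\frac P\zeta\sum_\eta M(\eta)\,\rho(\eta)^{1-\zeta}\,\mathrm{Var}_{i\sim\theta}\,g(\eta+e_i).$$

This is the Dirichlet form of an $M$-reversible chain, with generator $\mathcal A$, that jumps from $n$ to $n-e_i+e_j$ at rate

$$k_{ij}=\frac P\zeta\,\theta_i\theta_j\,r_i^\zeta\,\rho(n-e_i)^{1-\zeta}=:\frac{Pr_+}{\zeta}\,\theta_i\theta_j\,s_i .$$

The rate is zero if $n_i=0$. Since $r_+\le\rho(n-e_i)\le r_++1/a$, we have

$$(r_i/r_+)^\zeta-u\ \le\ s_i\ \le\ (r_i/r_+)^\zeta\le 1.\tag{13}$$

### B.1 A restoring drift

**Lemma 1.** *For every function $g$ on $\Omega_P$,*

$$\mathbb E[g^21_B]\le\delta\,\mathcal H(g)+\delta\,\mathbb Eg^2.\tag{14}$$

*Moreover, $\mathbb E\Delta\le2\delta$ and $\mathbb Ee^{2\Delta}\le e^{4\delta}$.*

**Proof.** Let $V=\sum_{k,l}e^{K\zeta(r_k-r_l)}$. Then

$$e^{K\Delta}\le V\le e^{K(\Delta+2\varepsilon)}.\tag{15}$$

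Let $p_k\propto e^{K\zeta r_k}$ and $p'_l\propto e^{-K\zeta r_l}$ be probability vectors, and put $t_i=K\zeta/a_i\le\varepsilon$. A jump from level $i$ to level $j$ adds $D=t_je_j-t_ie_i$ to the vector $K\zeta r$. It multiplies $V$ by $\langle e^Y\rangle$, where $Y=D_k-D_l$ and the brackets average over independent $k\sim p$ and $l\sim p'$. We have $|Y|\le2\varepsilon$, and

$$\langle Y\rangle=t_j(p_j-p'_j)-t_i(p_i-p'_i),\qquad \langle Y^2\rangle\le2t_i^2(p_i+p_i')+2t_j^2(p_j+p_j').$$

Using $P\theta_it_i=K\zeta$, $\sum_j(p_j-p_j')=0$ and $s_i\le1$, we obtain

$$\sum_{i,j}k_{ij}\langle Y\rangle=-Kr_+\sum_is_i(p_i-p_i'),\qquad \sum_{i,j}k_{ij}\langle Y^2\rangle\le8K\varepsilon r_+ .\tag{16}$$

Now $K\zeta(r_+-r_k)\le-\log p_k$, and the entropy of $p$ is at most $\log m$. Thus $\zeta\sum_kp_k(r_+-r_k)\le\varepsilon$. In the same way, $\zeta\sum_lp'_l(r_l-r_-)\le\varepsilon$. The map $t\mapsto(t/r_+)^\zeta$ is $\zeta$-Lipschitz on $[0,r_+]$, so (13) gives

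$$\sum_is_i(p_i-p_i')\ \ge\ 1-(r_-/r_+)^\zeta-2\varepsilon-u\ \ge\ \frac{\Delta}{1+\Delta}-3\varepsilon .$$

The last step uses $r_-\le1$, which implies $(r_-/r_+)^\zeta\le(1+\Delta/\zeta)^{-\zeta}\le(1+\Delta)^{-1}$.

Since $e^Y\le1+Y+Y^2$, it follows that

$$-\frac{\mathcal AV}{V}\ \ge\ Kr_+\Big(\frac\Delta{1+\Delta}-11\varepsilon\Big)\ \ge\ \frac{K\delta}4\,\big(1_B-\delta1_{B^c}\big).\tag{17}$$

On $B$ we used $\Delta/(1+\Delta)\ge\delta/2$ and $11\varepsilon\le\delta/4$. Off $B$ we used $r_+\le2$ and $22\varepsilon\le\delta^2/4$. As $4/(K\delta)\le\delta$, inequality (9) yields (14).

Finally, $\mathbb E\,\mathcal AV=0$ and (17) give $\mathbb E[V1_B]\le\delta\,\mathbb E[V1_{B^c}]$. By (15),

$$\mathbb Ee^{K\Delta}\le2e^{K(\delta+2\varepsilon)}\le e^{2K\delta}.$$

Both moment bounds follow from Jensen's inequality. ∎

### B.2 A sharp Poincaré inequality

**Lemma 2.** *For every function $g$ on $\Omega_P$, we have $\mathcal H(g)\ge(1-10\delta)\,\mathrm{Var}\,g$.*

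**Proof.** *Step 1: the balanced region.* Let $\underline n_i=\lceil a_i(1-3\delta/\zeta)\rceil$ and $\Omega'=\{n\in\Omega_P:n_i\ge\underline n_i\text{ for all }i\}$. On $\Omega'$, consider the zero-range process in which level $i$ emits a particle at rate

$$c_i(n_i)=\frac{a_i}\zeta\Big(\frac{n_i}{a_i}\Big)^\zeta1\{n_i>\underline n_i\},$$

with destination drawn from $\theta$. It is reversible for $M$ conditioned on $\Omega'$. Its jump rates within $\Omega'$ are $k_{ij}\,\rho(n-e_i)^{\zeta-1}$. By convexity, for $k\ge\underline n_i$,

$$c_i(k+1)-c_i(k)\ge(k/a_i)^{\zeta-1}\ge1-3\delta .$$

Couple two copies at adjacent states $\eta+e_i$ and $\eta+e_j$ as follows. They make common jumps at the rates $c_l(\eta_l)$. Each extra particle then has a remaining jump rate of at least $1-3\delta$. At rate $1-3\delta$, let both extra particles jump to the same destination. Their other jumps leave the two copies adjacent or equal.

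The semigroup therefore contracts Lipschitz constants by $e^{-(1-3\delta)t}$. Applying this to its eigenfunctions shows that the gap is at least $1-3\delta$.

Now let $f$ have mean zero and be supported in $\{\Delta\le3\delta\}\subset\Omega'$. On every edge that meets the support, $\rho\le1+(3\delta+u)/\zeta$, so $\rho^{\zeta-1}\le e^{4\delta}$. Hence

$$\mathcal H(f)\ge e^{-4\delta}(1-3\delta)\,\mathbb Ef^2\ge(1-7\delta)\,\mathbb Ef^2 .\tag{18}$$

*Step 2: a cutoff.* We use the standard IMS localization. Put

$$S=K^{-1}\log V,\qquad \varphi=\min\big\{2(S/\delta-2)_+,\ \arccos0\big\},\qquad \chi=\cos\varphi .$$

By (15), $\chi=1$ off $B$, and $\chi$ is supported in $\{\Delta\le3\delta\}$.

Primes will denote values after a jump. We have $\langle Y\rangle\le\log\langle e^Y\rangle\le2\langle|Y|\rangle$, so (16) gives

$$\sum_{i,j}k_{ij}(S'-S)^2\le4K^{-2}\cdot8K\varepsilon r_+=32\,u\,r_+ .$$

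Each jump changes $S$ by at most $2\varepsilon/K\le\delta$. Thus $\varphi$ can change only from states with $S\le4\delta$, and at such states $r_+\le2$. Consequently,

$$\frac12\sum_{i,j}k_{ij}(\varphi'-\varphi)^2\le128\,u/\delta^2\le\delta .$$

We also have the elementary inequality

$$(\chi'g'-\chi g)^2\le\big|g'e^{\mathrm i\varphi'}-ge^{\mathrm i\varphi}\big|^2\le(g'-g)^2+\tfrac12(g^2+g'^2)(\varphi'-\varphi)^2 .$$

Summing it over jumps and using reversibility gives

$$\mathcal H(\chi g)\le\mathcal H(g)+\delta\,\mathbb Eg^2.\tag{19}$$

*Step 3: conclusion.* By (14) with $g=1$, we have $\mathbb E\chi>0$. We may therefore subtract a constant from $g$ so that $\mathbb E[\chi g]=0$. Since $g^2\le(\chi g)^2+g^21_B$, inequalities (18), (19) and (14) give

$$(1-7\delta)\,\mathbb Eg^2\le(1+\delta)\,\mathcal H(g)+2\delta\,\mathbb Eg^2 .$$

The claim follows from $\mathbb Eg^2\ge\mathrm{Var}\,g$ and $(1-9\delta)/(1+\delta)\ge1-10\delta$. ∎

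## C Proofs of Theorem 3 and Corollary 1

### C.1 The occupation measure

The occupation measure is $\sum_i\theta_i(\mathbb Er_i)\,\nu_i$. By Lemma 1, $|\mathbb Er_i-1|\le\mathbb E\Delta/\zeta\le2\delta/\zeta$. This proves (a).

### C.2 The lower bound on the gap

Let $F$ be a symmetric test function. Put $g(n)=\mathbb E(F\mid n)$ and $v(n)=\mathrm{Var}(F\mid n)^{1/2}$, so that $\mathrm{Var}F=\mathrm{Var}\,g+\mathbb Ev^2$.

Fix $\eta\in\Omega_{P-1}$ and define

$$F_i(y)=\int F(x,y)\,\nu_i(dx),\qquad \beta_i=\big(\mathrm{Var}_{\nu^\eta}F_i\big)^{1/2},\qquad \gamma_i^2=\int\mathrm{Var}_{\nu_i}F(\cdot,y)\,\nu^\eta(dy).$$

The mean of $F_i$ under $\nu^\eta$ is $g(\eta+e_i)$, and $v(\eta+e_i)^2=\beta_i^2+\gamma_i^2$. By the triangle inequality for standard deviations,

$$\int(F_i-F_j)^2d\nu^\eta\ge\big(g(\eta+e_i)-g(\eta+e_j)\big)^2+(\beta_i-\beta_j)^2 .$$

Apply the definition of $\lambda_\zeta$ to each function $F(\cdot,y)$ in (12). This gives

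$$\mathcal D(F)\ge\lambda_\zeta(\varpi)\,\big(\mathcal H(g)+\mathcal R\big),\qquad \mathcal R=P\sum_\eta M(\eta)\rho(\eta)^{1-\zeta}\Big[\sum_i\theta_i\gamma_i^2+\frac1\zeta\mathrm{Var}_{i\sim\theta}\,\beta_i\Big].\tag{20}$$

We bound $\mathcal R$ from below in two ways. First, $v(\eta+e_i)\ge\beta_i\ge0$ implies

$$\mathrm{Var}_{i\sim\theta}\,v(\eta+e_i)\le\mathrm{Var}_{i\sim\theta}\,\beta_i+\sum_i\theta_i\gamma_i^2 .$$

Since $\zeta\ge1$, we get $\mathcal R\ge\mathcal H(v)$.

Second, the identity $P\theta_iM(n-e_i)=M(n)\,n_i\,r_i^{\zeta-1}$ gives

$$\mathcal R\ge\sum_nM(n)\sum_{i:\,n_i\ge1}n_i\Big(\frac{r_i}{\rho(n-e_i)}\Big)^{\zeta-1}\gamma_i^2(n-e_i).$$

Off $B$, the ratio in parentheses is at least $1-(\delta+u)/\zeta$, so its power is at least $1-2\delta$. The Efron–Stein inequality gives $\sum_in_i\gamma_i^2(n-e_i)\ge v(n)^2$. Thus $\mathcal R\ge(1-2\delta)\,\mathbb E[v^21_{B^c}]$.

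Combining the two bounds with (14), applied to $v$, we find

$$(1-2\delta)\,\mathbb Ev^2\le\mathcal R+\delta\mathcal R+\delta\,\mathbb Ev^2 .$$

Hence $\mathcal R\ge(1-4\delta)\,\mathbb Ev^2$. Together with (20) and Lemma 2, this yields

$$\mathcal D(F)\ge(1-10\delta)\,\lambda_\zeta(\varpi)\,\mathrm{Var}F .$$

### C.3 The upper bound on the gap

Take a test function $f$ with $\varpi(f)=0$, and let $F=\sum_pf(x^{(p)})$. Put

$$f_i=\nu_i(f),\qquad \Sigma=\sum_i\theta_if_i^2,\qquad L=\mathbb E(F\mid n)=\sum_in_if_i .$$

By (1) and part (a),

$$\mathcal D(F)\le(1+2\delta)P\,\mathcal E_\varpi(f),\qquad \mathbb E\,\mathrm{Var}(F\mid n)\ge(1-2\delta)P\,\mathbb E_\varpi\mathrm{Var}(f\mid J).$$

To bound $\mathrm{Var}L$, let $\Gamma=\sum_i\theta_if_ir_i^\zeta$. Identity (10) and $\sum_i\theta_if_i=0$ give $\mathbb E\Gamma=0$ and $\mathbb E[\Gamma L]=\bar M\Sigma\ge\Sigma$. They also give

$$\mathbb E\Gamma^2=\sum_\eta M(\eta)\sum_i\theta_i^2f_i^2\,\frac{(\eta_i+1)^\zeta-\eta_i^\zeta}{a_i^\zeta}\ \le\ \frac\zeta P\sum_i\theta_if_i^2\,\mathbb Er_i^{2\zeta-1}\ \le\ e^{4\delta}\frac\zeta P\,\Sigma .$$

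The last step uses $r_i^{2\zeta-1}\le e^{2\Delta}$ and Lemma 1. By the Cauchy–Schwarz inequality, $\mathrm{Var}L\ge e^{-4\delta}P\Sigma/\zeta$.

So $\mathrm{Var}F$ is at least $e^{-4\delta}P$ times the denominator of $\lambda_\zeta$ in (2). Taking the infimum over $f$ gives

$$\mathrm{Gap}\le e^{6\delta}\lambda_\zeta(\varpi)\le(1+10\delta)\lambda_\zeta(\varpi).$$

This completes the proof of (b).

### C.4 The asymptotic variance

Multiplying all weights by a constant does not change (7). We may therefore give a chain in level $i$ the weight $W=r_i^{\zeta-1}\theta_\infty(i)/\theta_i$. In (11), this weight turns $\varpi_\eta$ into $\pi$ for every $\eta$. Hence the mean weight is $\bar M\ge1$.

Let $\Phi=P^{-1}\sum_pW_p\big(f(x^{(p)})-\pi(f)\big)$. For every symmetric test function $F$, identity (11) gives

$$\mathbb E[\Phi F]=\sum_\eta M(\eta)\int\mathrm{Cov}_\pi\big(f,F(\cdot,y)\big)\,\nu^\eta(dy).$$

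In particular $\mathbb E\Phi=0$, for all $P$ and $\zeta$. In case (L), conditioning the weights on the positions changes neither identity.

By (2), the Cauchy–Schwarz inequality and (12),

$$2\,(\mathbb E[\Phi F])^2\le\sigma^2_\varpi(f)\,\frac{\mathcal D(F)}{P}\sum_\eta M(\eta)\rho(\eta)^{\zeta-1}.$$

By (10) and Lemma 1, the last sum is

$$\mathbb E\big[r_1^\zeta\rho(n-e_1)^{\zeta-1}\big]\le\mathbb Ee^{2\Delta+u}\le e^{5\delta}.$$

The gap is positive by (b). The central limit theorem therefore applies to $\Phi$, with variance at most $e^{5\delta}\sigma_\varpi^2(f)/P$. The time average of $P^{-1}\sum_pW_p$ tends to $\bar M\ge1$, and Slutsky's theorem proves (c). ∎

**Remark 1.** In case (L), with $f$ smooth and $P$ fixed, the bound in (c) also holds for the local risk of Theorem 2. Adding the force $s\tau\nabla h$ turns RCD for $\pi$ into RCD for $\pi_{sh}$, with the same multipliers and the same weights (7). By elliptic regularity on the torus, the Poisson equation for the centered numerator has a solution that depends continuously on $s$ in $C^1$. Itô's formula writes that numerator as a bounded term plus a martingale with fourth moment $O(T^2)$. The denominator divided by $T$ is bounded below and converges in probability, uniformly for $|s|\le1$. So $PT$ times the mean squared error converges uniformly in $s$ to the asymptotic variance, which is continuous in $s$.

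**Remark 2.** Suppose that $\mathcal X$ is finite. The law $M$ is the $\zeta$-th power of a multinomial law, divided by a number at most one. Hence $M(n)\ge\theta_{\min}^{\zeta P}$, and every unlabeled configuration has probability at least $(\theta_{\min}^\zeta\pi_{\min})^P$. By (b), from any start, the total variation distance of the unlabeled population from equilibrium at time $t$ is at most

$$\big(\theta_{\min}^\zeta\pi_{\min}\big)^{-P/2}\,e^{-\lambda_\zeta(\varpi)t/2}.$$

### C.5 Proof of Corollary 1

(i) The ratios $\theta_\star(i)/q_i$ differ from one another by a factor of at most $e^{R/\zeta}\le e^\delta$. With Theorem 3(a), this gives the claim about the occupation measure.

Replacing $\mu$ by $\varpi$ multiplies the numerator of $\lambda_\zeta$ by at least the smallest of these ratios. It multiplies the denominator by at most the largest, because a variance is a minimum over constants. By (3),

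$$\lambda_\zeta(\varpi)\ge e^{-R/\zeta}\,\frac{\lambda_\infty(\mu)}{1+\lambda_\infty(\mu)/(\zeta\lambda_1(\mu))}\ge e^{-\delta}\lambda_\infty(\mu).$$

Now apply Theorem 3(b).

(ii) Apply (i) with $\mu$ as the target and $q$ as the law of its index. It remains to show that $\liminf_k\lambda_\infty^{(k)}\ge\lambda_\infty^U(\mu)$, where $\lambda_\infty^{(k)}$ is the constant for a sequence of windows whose diameters tend to zero. Let $J_k$ be the corresponding indices.

Suppose that $\lambda_\infty^{(k)}<c'<\infty$ along a subsequence. Choose mean-zero functions $f_k$ with $\mathbb E_\mu\mathrm{Var}(f_k\mid J_k)=1$ and $\mathcal E_\mu(f_k)\le c'$. By the Poincaré inequality and Rellich's theorem on the torus, a further subsequence converges in $L^2(\mu)$ to some $f\in H^1$ with $\mathcal E_\mu(f)\le c'$.

For continuous $g$, the function $g(U)$ is uniformly within $o(1)$ of a function of $J_k$. Hence $1\le\|f_k-g(U)\|+o(1)$, and so $\|f-g(U)\|\ge1$. As $g$ is arbitrary, $\mathbb E_\mu\mathrm{Var}(f\mid U)\ge1$. Smooth functions are dense in $H^1$, so $\lambda_\infty^U(\mu)\le c'$. ∎

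## D Proofs of the limits

### D.1 Proof of Theorem 1

Let $F=\sum_pf(x^{(p)})$. The average over $p$ of $\mathbb E\mu_p$ is $\mu$, so (1) gives

$$\mathcal D(F)=\sum_p\mathbb E\,\mathcal E_{\mu_p}(f)\le P\,\mathcal E_\mu(f).$$

Given $z$ and all indices, the chains are independent with laws $\pi(\cdot\mid J)$. The law of total variance gives

$$\mathrm{Var}_\Pi F\ge P\,\mathbb E_\mu\mathrm{Var}(f\mid J).$$

Divide and take the infimum over $f$. The same argument applies with $U$ in place of $J$. ∎

### D.2 Proof of Theorem 2

Fix a smooth $h$, and let $\widehat\mu$ be the empirical occupation measure. By Girsanov's theorem, the joint laws of the paths and the auxiliary randomness satisfy

$$\frac{d\mathbb P_{sh}}{d\mathbb P_0}=\exp\Big(sZ-\frac{s^2}2\langle Z\rangle\Big),\qquad Z=\sqrt{\frac\tau2}\sum_p\int_0^T\nabla h(x^{(p)})\cdot dw^{(p)},\qquad \langle Z\rangle=\frac N2\,\mathcal E_{\widehat\mu}(h).$$

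Here the $w^{(p)}$ are the driving Brownian motions under $\mathbb P_0$, and $\langle Z\rangle$ is the quadratic variation. The score $Z-s\langle Z\rangle$ is the terminal value of a $\mathbb P_{sh}$-martingale. Whatever the steering rule, the Fisher information is therefore

$$I(s)=\frac N2\,\mathbb E_{sh}\,\mathcal E_{\widehat\mu}(h).$$

Since $\langle Z\rangle\le N\tau\|\nabla h\|_\infty^2/2$, the likelihood ratios are bounded in $L^2(\mathbb P_0)$, uniformly in $N$ and in $|s|\le c/\sqrt N$. Also, $\mathcal E_{\widehat\mu}(h)\to\mathcal E_\mu(h)$ in $L^2(\mathbb P_0)$ by bounded convergence. The Cauchy–Schwarz inequality gives $I(s)/N\to\mathcal E_\mu(h)/2$, uniformly over these $s$.

The function $\psi(s)=\pi_{sh}(f)$ is smooth, with $\psi'(0)=\mathrm{Cov}_\pi(f,h)$. Take a fixed $C^1$ prior on $[-1,1]$ that vanishes at the endpoints and has finite information $I_0$, and rescale it to $|s|\le c/\sqrt N$. The van Trees inequality gives

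$$\liminf_{N\to\infty}\ \sup_{|s|\le c/\sqrt N}N\,\mathbb E_{sh}\big(\widehat f-\psi(s)\big)^2\ \ge\ \frac{\mathrm{Cov}_\pi(f,h)^2}{\mathcal E_\mu(h)/2+I_0/c^2}.$$

Let $c\to\infty$ and take the supremum over $h$. ∎

### D.3 Proof of Theorem 4

Let $\mathcal X=\{1,\dots,m\}\times\{-1,1\}$, with $J(i,\varsigma)=i$. The proposal is uniform over the states in the other $m-1$ levels. The targets are $\pi_\kappa(i,\varsigma)\propto e^{\kappa_i}$ for $\kappa\in[0,R]^m$. For each of them the flat measure is uniform. The nontrivial eigenvalues of $Q$ are $0$ and $-1/(m-1)$, so the flat chain has gap $1$.

Let $F$ be the sum of the signs of the $P$ chains. Under (4) these signs are independent and uniform, so $\mathrm{Var}F=P$. Writing $\mu_p(i)$ for the mass of level $i$ under $\mu_p$, we have

$$\mathcal D(F)=\frac1{m-1}\sum_{i\ne j}\sum_p\mathbb E\min\{\mu_p(i),\mu_p(j)\}.$$

Let $k_i$ be an integer nearest to $\mathbb En_i$, and let $\eta$ be the histogram of the chains other than $p$. At least one of $\eta_i+1$ and $\eta_i$ differs from $k_i$. Hence

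$$\min\{\mu_p(i),\mu_p(j)\}\le\mu_p(i)\,1\{\eta_i+1\ne k_i\}+\mu_p(j)\,1\{\eta_i\ne k_i\}.$$

After taking expectations and summing over $p$, the right side becomes $\mathbb E[(n_i+n_j)1\{n_i\ne k_i\}]$. Its sum over $j\ne i$ is at most

$$\mathbb E\big[((m-1)n_i+P)\,1\{n_i\ne k_i\}\big].$$

On the event $n_i\ne k_i$ we have $|n_i-\mathbb En_i|\ge1/2$, and therefore

$$1\le4(n_i-\mathbb En_i)^2,\qquad n_i\le(4\,\mathbb En_i+2)(n_i-\mathbb En_i)^2 .$$

Using $\mathbb En_i\le2P/m$, we conclude that

$$\mathrm{Gap}\le\frac{12P+2m}{P(m-1)}\sum_i\mathrm{Var}\,n_i .\tag{21}$$

Because $G$ does not depend on $\kappa$, the law of $n$ is an exponential family with natural parameter $\kappa$. Thus $\mathrm{Var}\,n_i=\partial_{\kappa_i}\mathbb En_i$. Since $0\le\mathbb En_i\le2P/m$, the average of $\mathrm{Var}\,n_i$ over $\kappa\in[0,R]^m$ is at most $2P/(mR)$. So some target has $\sum_i\mathrm{Var}\,n_i\le2P/R$. Substituting this into (21) and using $m-1\ge m/2$ completes the proof. ∎
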